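# The Price of Growth in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A database that keeps growing should support increasingly accurate private analysis. Kim's memory mechanism [Kim17] answers predicate queries over $K$ phases of growth, but its accuracy stays fixed and its privacy parameter is multiplied by the harmonic number $H_K$. The later improvements for query release rely on the queries being linear.

We allow arbitrary adaptively chosen low-sensitivity queries. Under concentrated differential privacy we determine, up to constant factors, which errors can be guaranteed simultaneously at all database sizes. A single sum decides this. The matching lower bound holds for polynomially many queries, provided that the universe is large or the privacy parameter is small.

Fixed accuracy costs no factor $H_K$. In contrast, every private mechanism loses a factor $\Omega(\sqrt{\log K})$ against the static optimum at some size, and ours loses only $O(\sqrt{\log K})$. For predicate queries our mechanism avoids even this loss, which strengthens Kim's theorem in its own setting.

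## Contents

1. Introduction
2. Preliminaries
3. The Weighted Memory Mechanism
4. Achievable Error Profiles
5. The Lower Bound for a Growing Database
6. Conclusion

## 1 Introduction

### 1.1 Differential Privacy

A hospital that publishes statistics does not stop admitting patients. Its analysts expect better answers as records accumulate, while its first patients expect one privacy guarantee to cover every future release. We ask how far these expectations are compatible.

We keep the notation of [Kim17], in which $\epsilon,\delta$ measure utility and $\alpha,\tau$ measure privacy. Rows come from a finite universe $X$.

**Definition 1.1** (Utility, informally). A mechanism is $(\epsilon,\delta)$-useful for an *error profile* $\epsilon=(\epsilon_t)$ if, with probability at least $1-\delta$, every answer given at every database size $t$ has error at most $\epsilon_t$.

**Definition 1.2** (Privacy, informally [DMNS06]). A mechanism is $(\alpha,\tau)$-differentially private if replacing one row raises the probability of any event from $p$ to at most $e^\alpha p+\tau$.

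We mostly use $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) [BS16], which implies Definition 1.2 for $\rho\approx\alpha^2/\ln(1/\tau)$.

### 1.2 The Median Mechanism

The median mechanism [RR10] keeps a set of candidate databases. It answers easy queries with the median over the candidates, and pays for privacy only on hard queries. Private multiplicative weights [HR10] improves its error for linear queries and is optimal in the high-dimensional regime [BUV14, LT25]. The offline square-root rate for pure privacy was recently attained in [Fit26].

The median approach also handles arbitrary low-sensitivity queries, for which [DRV10] gave an offline mechanism. For $k$ such queries on $n$ fixed rows, the standard analysis gives error $O(\sqrt{\log|X|\ln(1/\tau)}\,\ln k/(\alpha\sqrt n))$; see [DR14].

### 1.3 Growing Databases

The main theorem of [Kim17], Theorem 5.1 there, concerns $K$ phases, each with at least $n$ new rows and $k$ predicate queries. It gives $(H_K\alpha,K\tau)$-privacy and $(\epsilon,2K\delta)$-utility for a constant $\epsilon$, once $n$ is of order
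$$\frac{\ln(Kk)\,\ln k\,\ln(2k/\alpha)\,\ln(1/\epsilon)\,\ln|X|}{\alpha\epsilon^3}.$$
Restarting in every phase performs equally well. Kim conjectures that memory helps under suitable assumptions.

Cummings, Krehbiel, Lai and Tantipongpipat [CKLT18] maintain a fixed accuracy for linear queries through unbounded growth. Tree constructions [DNPR10, CSS11, QY22] come within polylogarithmic factors of the static error at every size, also for online queries [CDK+26]. They add up answers over pieces of the database, which requires linearity.

Gaps between continual and one-time release are known for particular statistics [DNPR10, JRSS23]. There the continual mechanism must give many more answers than the static one. In our comparison both answer the same number of queries.

### 1.4 Our Results

Let the database grow from size $n$ to size $T$, and let the analyst ask $k$ low-sensitivity queries in total. Put
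$$G=\frac{\log|X|}{\rho},\qquad N=G\ln k .$$
The *checkpoints* are the sizes $n,2n,4n,\dots$ that are at most $T$. The *load* of an error profile is
$$W(\epsilon)=\sup_{u}\ \sum_{u\le t\le u^2/N}\frac{N}{t\,\epsilon_t^2},\tag{1}$$
where $u$ and $t$ range over checkpoints.

1. **The load characterizes achievable profiles.** If $t\epsilon_t$ is nondecreasing and $W(\epsilon)\le1$, a $\rho$-zCDP mechanism achieves error $O(\epsilon_t)$ (Theorem 4.1). Conversely, every achievable profile has $W(\epsilon)=O(1)$ (Theorem 5.1). The converse assumes that $G\ge\log T$, that $k\ge(T\log|X|)^4$, and that $G$ and $n/N$ exceed a constant. The first condition holds if $|X|\ge T$ or if $\rho\le1/\log T$.

2. **Growth costs a factor $\Theta(\sqrt{H_K})$.** In this regime the optimal error at a single size $t$ is $\Theta(\sqrt{N/t})$. For $T=Kn$, the best multiple of it achievable at all sizes at once is $\Theta(\sqrt{H_K})$. Memory also beats restarting by a factor polynomial in $K$ (Corollary 5.7).

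3. **Fixed accuracy is free of $K$.** The factors $H_K$ and $K$ in Kim's theorem disappear, even for infinitely many phases. For predicate queries it suffices that $n\ge C\sqrt{\log|X|\ln(1/\tau)}\,\ln(2k/\delta)/(\alpha\epsilon^2)$, and the error then falls at the static rate (Theorem 4.2).

Section 2 gives definitions. Section 3 builds the underlying mechanism, Section 4 derives the upper bounds, and Section 5 proves the lower bound. Section 6 lists what remains open.

## 2 Preliminaries

We write $\log$ for $\log_2$, and $C,C_0,C_1$ for large absolute constants, which we do not optimize. Throughout, $|X|\ge2$, $0<\rho\le1$, $0<\delta\le1/2$ and $k\ge3$.

A stream is a fixed sequence $x_1,x_2,\dots\in X$, and $D_t=(x_1,\dots,x_t)$. Two streams are *neighbors* if they differ in one row. At each step the analyst either admits the next row or asks a query, depending arbitrarily on earlier answers.

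A *low-sensitivity query* at size $t$ is a function $f:X^t\to\mathbb R$ that changes by at most $1/t$ when one row changes. A *predicate query* has the form $f(D_t)=\frac1t\sum_{s\le t}\varphi(x_s)$, where we allow any $\varphi:X\to[0,1]$. In proofs we use the *scaled query* $F=tf$, which is 1-Lipschitz for Hamming distance.

**Definition 2.1.** A mechanism is $\rho$-zCDP if, for every analyst and every pair of neighbors, the laws $P,P'$ of any finite prefix of the transcript satisfy
$$\mathbb E_P[(dP/dP')^\theta]\le e^{\theta(\theta+1)\rho}\quad\text{for all }\theta>0.$$

**Lemma 2.2** ([BS16], [DR14]).

- (a) The parameters $\rho$ add under adaptive sequential composition.
- (b) Adding $\mathcal N(0,\sigma^2)$ to a scaled query is $1/(2\sigma^2)$-zCDP.
- (c) For $\alpha\le1$ and $\tau\le1/e$, zCDP with $\rho=\alpha^2/(9\ln(1/\tau))$ implies $(\alpha,\tau)$-privacy.
- (d) For inputs differing in at most $r$ rows, $\rho$-zCDP gives $\mathrm{KL}(P\|P')\le r^2\rho$, and $(\alpha,\tau)$-privacy gives $P(\mathcal E)\le e^{r\alpha}(P'(\mathcal E)+r\tau)$ for every event $\mathcal E$.

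We also use Ville's inequality: a nonnegative supermartingale started at 1 ever exceeds $a$ with probability at most $1/a$.

## 3 The Weighted Memory Mechanism

### 3.1 Mechanism

We take the median rule from [RR10], and the extension of candidates by a cross product from [Kim17]. To match our lower bound we need sharper accounting than theirs. We therefore weight the candidates and use threshold tests of several strengths. A test of strength $\ell$ costs $O(\ell/\sigma^2)$ in privacy when it raises an alarm, and the alarm typically yields $\Omega(\ell)$ bits of progress.

A *candidate system* for sizes $n\le t\le T\le\infty$ consists of:

- finite sets $Y_t$, where $Y_{t+1}$ is the product of $Y_t$ with a finite set;
- a prediction $F[y]\in\mathbb R$ for each allowed scaled query $F$ at size $t$ and each $y\in Y_t$;
- nondecreasing scales $\sigma_t>0$.

Put $h_t=\log|Y_t|+\log(8/\delta)$, $h_{n-1}=0$ and $L_i=\ln(2i/\delta)$. The system is *admissible* if the following hold.

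**(A)** For every stream there are distributions $\nu_t$ on $Y_t$, each the marginal of the next, such that for all allowed $F$ and all $r\ge1$,
$$\Pr_{y\sim\nu_t}\big[|F[y]-F(D_t)|\ge r\sigma_t\big]\le e^{-r^2}.$$

**(B)** $\Gamma:=\sum_t(h_t-h_{t-1})/\sigma_t^2\le\rho/160$.

**(C)** $\sigma_t^2h_t\ge t^2$ for all $t$.

The mechanism keeps a distribution $\mu$ on $Y_t$. For the current query $F$, let $m$ be the smallest median of $F[y]$ under the current $\mu$. For a sign $s=\pm1$ and a level $j\ge0$, define
$$\ell_j=4^j,\qquad R_j=32\sigma_t(2^j-1),\qquad Q_j^s=\{y:s(F[y]-m)>R_j\}.$$
Call $(s,j)$ *heavy* if $\mu(Q^s_j)>2^{-\ell_j}$. Level 0 is never heavy, because $m$ is a median.

> **Algorithm 1** The weighted memory mechanism
>
> **Initialization.** Let $\mu$ be uniform on $Y_n$, set $B=0$, and draw a secret $Z\sim\mathcal N(0,1/\rho)$.
>
> **New row.** Extend $\mu$ to $Y_{t+1}$ by an independent uniform coordinate.
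>
> **Test$(s,j)$.** If $B+\ell_j/\sigma_t^2>\rho/20$, halt permanently. Otherwise raise an *alarm* with probability $1/(1+e^{-a})$, where
> $$a=\frac{2^{j+1}}{\sigma_t}\Big(s(F(D_t)-m)-\frac{R_j+R_{j+1}}2-Z\Big).$$
> On an alarm, add $\ell_j/\sigma_t^2$ to $B$ and, if $Q_j^s\neq\emptyset$, replace $\mu$ by $\frac12\mu+\frac12\mu(\cdot\mid Q_j^s)$. A test without an alarm is *silent*.
>
> **The $i$th query $F$.**
> 1. If $L_i>h_t$, answer with the value of $F$ on a fixed database and skip the remaining steps. Otherwise let $j^*$ be least with $\ell_{j^*}\ge L_i$.
> 2. *Refinement.* While some pair of level at most $j^*$ is heavy, take a heavy $(s,j+1)$ of least level and run Test$(s,j)$. If it is silent, halve the weights on $Q^s_{j+1}$ and renormalize.
> 3. *Final tests.* Run Test$(+1,j^*)$ and, if it is silent, Test$(-1,j^*)$. If both are silent, answer $m$ (easy). Otherwise answer $F(D_t)+\mathcal N(0,\sigma_t^2)$ (hard).

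**Theorem 3.1.** Algorithm 1 is $\rho$-zCDP. For an admissible system, with probability at least $1-\delta$ it answers every query, and for all $i$ its answer to the $i$th scaled query, asked at size $t$, has error at most $128\,\sigma_t\sqrt{L_i}$.

### 3.2 Utility Analysis

Lemma 3.2 shows that alarms are paid for by progress. Lemma 3.3 deduces that the budget lasts, and Lemma 3.4 bounds the errors.

By (B), $\rho\sigma_n^2\ge160h_n$, so $\Pr[|Z|>\sigma_n]\le2e^{-80h_n}\le\delta/4$. Throughout this subsection we condition on a value with $|Z|\le\sigma_n$.

Let $S$ be the sum of $\ell_j$ over all alarms so far, and put
$$\Phi=\mathbb E_{y\sim\nu_t}\log\frac1{\mu(y)}\ge0,\qquad \Psi=\frac{2^{S/4+\Phi}}{|Y_t|}.$$
Initially $\Psi=1$, and a new row does not change $\Psi$.

**Lemma 3.2.** Let $\omega$ be the factor by which a test of level $j$ and its update multiply $\Psi$. Given the past, $\mathbb E\omega\le1$ for a refinement test, and $\mathbb E\omega\le1+2^{-21\ell_j}$ for a final test.

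*Proof.* Write $\ell=\ell_j$, $w=2^j\sigma_t$, $\beta=e^{-16\ell}$ and $u=s(F(D_t)-m)$. Then $R_{j+1}=R_j+32w$. By (A), outside a set of $\nu_t$-measure at most $\beta$, predictions differ from $F(D_t)$ by less than $4w$.

A tested pair is never heavy. An alarm therefore multiplies weights in $Q_j^s$ by at least $(1+2^\ell)/2\ge2^{\ell/2}$, and all other weights by at least $1/2$. So on an alarm:

- always $\omega\le2^{\ell/4+1}$;
- if $u>R_j+4w$, then $\nu_t(Q_j^s)\ge1-\beta$, so $\Phi$ falls by at least $(1-\beta)\ell/2-\beta\ge\ell/3$, and $\omega\le2^{-1/12}<0.95$.

A silent final test has $\omega=1$. In a refinement test $\mu(Q_{j+1}^s)>2^{-4\ell}$. With $\gamma=2^{-4\ell-1}$, silence lowers $\Phi$ by
$$-\log\big(1-\tfrac12\mu(Q^s_{j+1})\big)-\nu_t(Q^s_{j+1})\ \ge\ \gamma-\nu_t(Q^s_{j+1}).$$
So on a silent refinement test:

- always $\omega\le2$;
- if $u\le R_j+28w$, then $\nu_t(Q^s_{j+1})\le\beta\le\gamma/2$, and $\omega\le2^{-\gamma/2}\le1-\gamma/4$.

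There are three cases.

If $u\le R_j+4w$, then $a\le-16\ell$, and an alarm has probability at most $\beta$. It contributes at most $\beta2^{\ell/4+1}\le2^{-21\ell}\le\gamma/4$ to $\mathbb E\omega$, which gives both claims.

If $R_j+4w<u\le R_j+28w$, both outcomes have $\omega\le1$.

If $u>R_j+28w$, then $a\ge16\ell$, and silence has probability at most $\beta$. Thus $\mathbb E\omega\le0.95+2\beta\le1$. □

**Lemma 3.3.** With probability at least $1-\delta/4$, the mechanism never halts and answers every query.

*Proof.* Query $i$ has at most two final tests, and $\prod_i(1+2^{-21L_i})^2\le2$. By Lemma 3.2 and Ville's inequality, with probability at least $1-\delta/4$ we have $\Psi\le8/\delta$ throughout. On this event $S\le4h_t$ at every moment at which the size is $t$.

Let $S_t$ be the latest value of $S$ at size $t$, with $S_{n-1}=0$. Since $\sigma_t^{-2}$ is nonincreasing, summation by parts up to the current size gives
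$$B=\sum_t\frac{S_t-S_{t-1}}{\sigma_t^2}\le4\Gamma .$$
Every test has $\ell_j\le4L_i\le4h_t$, and $h_t/\sigma_t^2\le\Gamma$. Hence $B+\ell_j/\sigma_t^2\le8\Gamma\le\rho/20$, and the mechanism does not halt.

During one query only finitely many triples $(m,s,j)$ are possible, so the alarm probability is bounded away from zero. Each alarm adds at least $\sigma_t^{-2}$ to the bounded quantity $B$. Refinement therefore ends almost surely. □

**Lemma 3.4.** With probability at least $1-\delta/4$, no released answer has error above $128\sigma_t\sqrt{L_i}$.

*Proof.* An answer from step 1 has error at most $t\le\sigma_t\sqrt{L_i}$, by (C).

In step 3 we have $R_{j^*+1}\le128\sigma_t\sqrt{L_i}$. If $|F(D_t)-m|>R_{j^*+1}$, then $m$ is released only if the test with the correct sign is silent. By the third case of Lemma 3.2, this has probability at most $e^{-16L_i}$. The Gaussian noise in a hard answer also exceeds the bound with probability at most $e^{-16L_i}$. Finally, $\sum_i2e^{-16L_i}\le\delta/4$. □

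Together with the bound on $Z$, these lemmas prove the utility claim of Theorem 3.1.

### 3.3 Privacy Analysis

Shifting a noisy threshold is the idea of the sparse vector technique [DNR+09]. Charging only selected outcomes is developed in [CL23], and with adaptive parameters in [NT26]. Our budget rule is a Rényi filter in the sense of [FZ21]. The next inequality lets a single shift serve all tests.

**Lemma 3.5.** Let $p=1/(1+e^{-a})$ and $p'=1/(1+e^{-(a-\Delta)})$, with $\Delta\ge0$. For $\theta>0$ and $c\ge\theta(\theta+1)\Delta^2/2$,
$$p\,(p/p')^\theta e^{-c}+(1-p)\big((1-p)/(1-p')\big)^\theta\le1 .$$

*Proof.* The left side equals $(1-p+pe^{-\Delta})^\theta(1-p+pe^{\theta\Delta-c})$. With $v=\theta(1-e^{-\Delta})$, its natural logarithm is at most $p(e^{\theta\Delta-c}-1-v)$. This is nonpositive, because
$$\ln(1+v)\ge v-v^2/2\ge\theta\Delta-\theta\Delta^2/2-\theta^2\Delta^2/2\ge\theta\Delta-c.\qquad\square$$

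**Lemma 3.6.** Algorithm 1 is $\rho$-zCDP.

*Proof.* Add the analyst's coins and all test outcomes to the transcript. It then determines $\mu$, $B$ and the next operation. Fix neighboring streams and a finite number of operations. Let $P_z,P'_z$ be the two transcript laws given $Z=z$.

Compare $P_z$ with $P'_{z+1}$. After a common history, the value of $a$ in a level-$j$ test is smaller under $P'_{z+1}$ by some $\Delta\in[0,2^{j+2}/\sigma_t]$. Thus $\Delta^2/2\le8\ell_j/\sigma_t^2$.

Charge $8\ell_j/\sigma_t^2$ for each alarm and $1/(2\sigma_t^2)$ for each hard answer. By Lemmas 3.5 and 2.2(b),
$$(dP_z/dP'_{z+1})^\theta\exp\big(-\theta(\theta+1)\cdot\text{total charge}\big)$$
is a supermartingale under $P_z$. Each hard answer follows its own alarm, so the total charge is always at most $8.5B\le\rho/2$. Hence
$$\mathbb E_{P_z}[(dP_z/dP'_{z+1})^\theta]\le e^{\theta(\theta+1)\rho/2}.$$

Now compare $(Z,\text{transcript})$ on the first stream with $(Z-1,\text{transcript})$ on the second. The Gaussian coordinate contributes another factor $e^{\theta(\theta+1)\rho/2}$. The resulting bound does not depend on the number of operations, so by martingale convergence it holds for the whole transcript. Discarding the extra information cannot increase the moment. □

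## 4 Achievable Error Profiles

### 4.1 Mechanism

For general queries we use the *exact system*: $Y_t=X^t$ and $F[y]=F(y)$. Condition (A) holds with $\nu_t$ the point mass at $D_t$.

The window in (1) arises because old rows can eventually be forgotten. At size $u^2/N$, a profile of load at most 1 already permits scaled error about $u$, so the first $u$ rows no longer matter.

Write $E_t=t\epsilon_t$, and let $\bar t$ be the last checkpoint not exceeding $t$.

> **Algorithm 2** The mechanism for an error profile $\epsilon$
>
> Set $u_{-1}=0$ and $u_0=n$. Let $u_{r+1}$ be the least number of the form $2^jn$ exceeding $u_r^2/N$. *Era $r$* consists of the sizes $u_r\le t<u_{r+1}$.
>
> In era $r$, replace the first $u_{r-1}$ rows by a fixed element of $X$. Answer with a fresh copy of Algorithm 1 on this modified stream, using the exact system, privacy parameter $\rho/2$, failure probability $k^{-2}$, and $\sigma_t^2=C_1E_{\bar t}^2/\ln k$.

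**Theorem 4.1.** Let $N\le n\le T\le\infty$. Suppose that $t\epsilon_t$ is nondecreasing and $W(\epsilon)\le1$. Then Algorithm 2 is $\rho$-zCDP and $(C\epsilon,1/k)$-useful for $k$ adaptively chosen low-sensitivity queries.

### 4.2 Utility and Privacy Analysis

*Proof of Theorem 4.1.* Era $r$ reads only rows with index strictly between $u_{r-1}$ and $u_{r+1}$. Each row is thus read in at most two eras, and privacy follows by composition.

For utility, note that the load bound gives
$$E_{\bar t}^2\ge N\bar t.\tag{2}$$
Since $t\ge N\ge\ln k$, we have $t\le h_t=O(t\log|X|)$. With (2), this gives condition (C). The checkpoints of era $r$ lie in $[u_r,u_r^2/N]$, so
$$\Gamma\le\sum_{\bar t\text{ in era }r}\frac{O(\bar t\log|X|)\ln k}{C_1E_{\bar t}^2}=O\!\left(\frac{\rho\,W(\epsilon)}{C_1}\right).$$
This gives (B) for large $C_1$.

At most $k$ eras receive a query. Given the history before its first query, each fails with probability at most $k^{-2}$. Also $L_i=O(\ln k)$. So with probability at least $1-1/k$, all scaled errors on the modified streams are $O(E_t)$.

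For $r\ge1$, modifying the stream changes a scaled query by at most $u_{r-1}<\sqrt{Nu_r}\le E_{u_r}\le E_t$, by (2). □

### 4.3 Unboundedly Many Phases

The number of queries need not be bounded either. Put $\Lambda_t=\ln(et/n)$ and $b=\lceil\sqrt G\rceil$.

**Theorem 4.2.** Let $n\ge b\log(16/\delta)$. There are $\rho$-zCDP mechanisms for infinite streams such that, with probability at least $1-\delta$, for all $i$ the $i$th query, asked at size $t$, has error at most

- (a) $C\Lambda_t\sqrt{G\ln(2i/\delta)/t}$ for low-sensitivity queries;
- (b) $C\,G^{1/4}\sqrt{\ln(2i\Lambda_t/\delta)/t}$ for predicate queries.

*Proof.* (a) Use the exact system with $\sigma_t^2=480\,Gt\Lambda_t^2$. We have $h_n\le2n\log|X|$ and $\sum_{t>n}1/(t\Lambda_t^2)\le1$, so $\Gamma\le3\rho/480$. Condition (C) is immediate, and Theorem 3.1 applies.

(b) Following [CSS11], split the rows into blocks $(0,n],(n,2n],(2n,4n],\dots$, indexed by $a\ge0$. Block $a$ has at most $n_a=2^an$ rows. Run a permanent copy of Algorithm 1 on each block, starting from its first row, with parameters $\rho$ and $\delta_a=\delta/(2(a+1)^2)$. Answer a scaled query by adding the answers of the nonempty blocks.

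A changed row affects one copy. The other copies can be regarded as part of that copy's analyst, so the mechanism is $\rho$-zCDP.

For block $a$, take $Y=X^{\lceil n_a/b\rceil}$ and $\sigma^2=480\,n_ab$ at all sizes. When the block holds $t'$ rows, predict
$$F[y]=b\sum_{e\le\lfloor t'/b\rfloor}\varphi(y_e).$$
Under $\nu$, choose each $y_e$ independently and uniformly from the $e$th group of $b$ consecutive rows. Choose it arbitrarily if that group is never completed.

The incomplete group contributes at most $b\le\sigma/2$ to $F$. By Hoeffding's inequality, the probability in (A) is at most $2e^{-240r^2}\le e^{-r^2}$.

Next, $\log(8/\delta_a)\le2^a\log(16/\delta)\le n_a/b$. Hence
$$n_a/b\le h\le3(n_a/b)\log|X|\le3n_ab\rho,$$
which gives (B) and (C).

At size $t$, nonempty blocks have $n_a\le2t$ and $a+1\le2\Lambda_t$. Their scaled errors $O(\sqrt{n_ab\ln(2i/\delta_a)})$ therefore sum to $O(\sqrt{tb\ln(2i\Lambda_t/\delta)})$. Finally, $\sum_a\delta_a\le\delta$. □

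In Kim's model there are $k$ queries per phase, so $i\le kt/n$. Up to a constant, both bounds are then largest in the first phase. By Lemma 2.2(c), predicate queries admit $(\alpha,\tau)$-privacy and $(\epsilon,\delta)$-utility, for constant $\epsilon\le 1$ and any number of phases, as soon as
$$n\ge C\,\frac{\sqrt{\log|X|\,\ln(1/\tau)}\;\ln(2k/\delta)}{\alpha\epsilon^2}.$$
Kim's theorem fixes particular values of $\tau$ and $\delta$. At those values, this requirement is smaller than Kim's by a factor of order $\sqrt{\ln k\ln(1/\epsilon)}$, and neither guarantee deteriorates with $K$.

## 5 The Lower Bound for a Growing Database

**Theorem 5.1.** Suppose $C_0N\le n\le T$, $G\ge\max\{C_0,\log T\}$ and $k\ge(T\log|X|)^4$. If a $\rho$-zCDP mechanism is $(\epsilon,1/3)$-useful for $k$ low-sensitivity queries, then $W(\epsilon)\le C$. This holds even if the queries are announced in advance.

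The same statement holds for $(\alpha,\tau)$-private mechanisms with $\alpha\le10^{-4}$ and $0<\tau\le\alpha/64$, with $G$ redefined as $\ln(\alpha/\tau)/\alpha$ and $N=G\ln k$.

We combine reconstruction [DN03] with packing [De12, BS16]. Used at one size, these methods bound one term of (1). The difficulty is to make the terms add, since most rows at one checkpoint are absent at the earlier ones.

We store a secret in the new rows of each checkpoint, and store parity checks for all the secrets in one small set of early rows. These early rows magnify a change in any one secret, so accurate answers reveal most of it. They are also arranged so that one symbol of *every* secret can be changed by altering the same few early rows.

### 5.1 Construction

Put $d=\lfloor\log|X|\rfloor$. We need a code and a sparse parity-check matrix of the kind used in expander codes [SS96].

**Lemma 5.2.** For every integer $r\ge1$, the space $\mathbb F_2^{rd}$ can be encoded in $X^{4r}$ so that distinct codewords differ in more than $r/2$ rows.

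*Proof.* The binary entropy of $1/8$ is below $0.55$. A ball of radius $r/2$ therefore has at most $2^{2.2r}|X|^{r/2}\le|X|^{3r}$ points. Greedy packing gives at least $|X|^r$ codewords. □

**Lemma 5.3.** For every integer $q\ge2^8$ there is a matrix $A\in\mathbb F_2^{q^7\times q^8}$, with at most 16 ones in each column, that has the following property. If $\Sigma$ is an $\mathbb F_2$-vector space and $z\in\Sigma^{q^8}$ has $r\le q^5$ nonzero entries, then $Az$ has at least $r$ nonzero entries.

*Proof.* For each column draw 16 independent uniform row indices, and add the corresponding unit vectors. It suffices that every set of $r\le q^5$ columns has at least $r$ indices that are drawn exactly once.

If a set fails, its $16r$ draws contain at most $8.5r$ distinct indices, so at least $7r$ draws repeat an earlier one. This has probability at most $2^{16r}(16/q^2)^{7r}$. There are at most $q^{8r}$ sets of size $r$, and $\sum_{r\ge1}(2^{44}q^{-6})^r<1$. □

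Set
$$g=\lfloor G/10^7\rfloor,\qquad k'=\lfloor k/T\rfloor,\qquad p=\lfloor(\log k')/16\rfloor .$$
For large $C_0$, the hypotheses give $g\ge96$, $p\ge1$, $\sqrt{k'}>2T\ln|X|$ and $\Omega(N)\le gp\le N$.

Fix an integer $J\ge1$ and a run $t_1<t_2<\cdots$ of at most $J$ consecutive checkpoints. Fix also a subset $I$ of its indices and integers $(b_j)_{j\in I}$. With $q=2^{2J+8}$, assume that
$$J\le\frac g{16},\qquad t_1\ge128\,pg\,q^8,\qquad b_j\ge\frac g{4J},\qquad \frac g4\le\sum_{j\in I}b_j\le g.\tag{3}$$
We choose these parameters in Section 5.3.

For $j\in I$, let $\Sigma_j=\mathbb F_2^{b_jd}$, and let $M_j$ be the largest power of two not exceeding $t_j/(8b_jq^8)$. Then
$$M_jq^8\ge\frac{t_j}{16b_j},\qquad M_j\ge8p.\tag{4}$$
Let $M=\max_jM_j$, which every $M_j$ divides.

A *configuration* consists, for each $j\in I$, of *chunks* $z_{j,c}\in\Sigma_j^{q^8}$ for $c\in\mathbb Z_{M_j}$ and *shares* $y_{j,a}\in\Sigma_j^{q^7}$ for $a\in\mathbb Z_M$, subject to
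$$\sum_{a\equiv c\ (\mathrm{mod}\ M_j)}y_{j,a}=Az_{j,c}\qquad\text{for all }j,c.\tag{5}$$
The configurations form an $\mathbb F_2$-vector space. We call $z_j=(z_{j,c})_c$ the $j$th *secret*.

A configuration is written as a stream using Lemma 5.2.

- Each symbol of $z_j$ is encoded in $4b_j$ rows inside $(t_j/2,t_j]$. These fit by the choice of $M_j$.
- For each $a\in\mathbb Z_M$ and $e\le q^7$, the *cell* $(a,e)$ holds the tuple $(y_{j,a}(e))_{j\in I}$. This tuple has at most $gd$ bits and is encoded as a single codeword of $4g$ rows inside $[1,t_1/2]$.
- All other rows hold a fixed element of $X$.

The cells fit, because $M\le J2^Jt_1/(2gq^8)$ and hence $4gMq^7\le2J2^Jt_1/q\le t_1/2$.

### 5.2 Utility Analysis

Lemma 5.4 shows that the cells magnify differences in each secret. Lemma 5.5 uses this to build queries whose answers reveal the secret.

**Lemma 5.4.** Fix $j\in I$ and two configurations. Let $r_c$ be the number of symbols in which their chunks $z_{j,c}$ differ. Then their streams differ in at least $\frac g2\sum_c\min\{r_c,q^4\}$ of the first $t_j$ rows.

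*Proof.* If $r_c\le q^5$, the right side of (5) differs in at least $r_c$ coordinates $e$. For each of them, some cell $(a,e)$ with $a\equiv c$ differs. This accounts for at least $gr_c/2$ rows.

If $r_c>q^5$, the encoding of the chunk itself differs in at least $q^5b_j/2\ge q^4g/2$ rows, since $q\ge4J$.

The rows counted for different $c$ are disjoint. □

**Lemma 5.5.** For each $j\in I$ there are $k'$ scaled queries at size $t_j$ with the following property. On the stream of any configuration, answers with error at most
$$\eta_j=\frac g{800}\sqrt{p\,t_j/b_j}$$
determine an estimate $\hat z_j$ that agrees with $z_j$ in at least three quarters of its symbols.

*Proof.* We use random Fourier features [RR07]. Draw independent uniform phases $\vartheta_c\in[0,2\pi)$ and independent uniformly random functions $\xi_{c,i}:\Sigma_j\to\{-1,1\}$. Define
$$F(z_j)=\frac{gq^4}4\sum_{c}\sin\Big(\vartheta_c+q^{-4}\sum_{i\le q^8}\xi_{c,i}\big(z_{j,c}(i)\big)\Big).$$
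Changing $r_c$ symbols of a chunk changes its sine by at most $2\min\{1,r_c/q^4\}$. By Lemma 5.4, $F$ is 1-Lipschitz on the length-$t_j$ prefixes that come from configurations. Extend it to a 1-Lipschitz function on $X^{t_j}$ by McShane's formula $F(x)=\min_{x'}\{F(x')+\mathrm{dist}(x,x')\}$, where $x'$ ranges over those prefixes.

Fix two secrets that differ in at least a quarter of their symbols. Let $\Delta_c$ be the difference of their $c$th sines. The $\Delta_c$ are independent and symmetric, and $|\Delta_c|\le2$. Averaging first over the phase and then over the signs gives
$$\mathbb E\Delta_c^2=1-\cos^{2r_c}(q^{-4})\ge1-e^{-r_c/q^8}.$$
At least $M_j/8$ chunks have $r_c\ge q^8/8$, and each of these has $\mathbb E\Delta_c^2\ge1/9$.

By (4), we can split all the chunks into $p$ groups, each containing at least $\max\{1,M_j/(16p)\}$ such chunks. The sum $V$ of the $\Delta_c$ in one group has variance $v\ge\max\{1/9,M_j/(144p)\}$, and
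$$\mathbb EV^4\le3v^2+4v\le39v^2 .$$
The Paley–Zygmund inequality and symmetry give
$$\Pr[V\ge\sqrt v/2]\ge\tfrac12\cdot\tfrac9{16}\cdot\tfrac1{39}\ge2^{-8}.$$

With probability at least $2^{-8p}\ge1/\sqrt{k'}$, this happens in every group. By (4), the two values of $F$ then differ by at least
$$\frac{gq^4}4\cdot\frac{\sqrt{pM_j}}{24}\ \ge\ \frac g{384}\sqrt{p\,t_j/b_j}\ >\ 2\eta_j .$$

Draw $k'$ such queries independently. The probability that some pair of secrets as above is separated by none of them is at most $|X|^{2T}e^{-\sqrt{k'}}<1$. Fix queries that separate all such pairs. Let $\hat z_j$ be any secret whose query values all lie within $\eta_j$ of the answers, or an arbitrary secret if there is none. □

### 5.3 Privacy Analysis

**Lemma 5.6.** Under (3), no mechanism satisfying either privacy hypothesis of Theorem 5.1 answers all the queries of Lemma 5.5, for all $j\in I$, within their bounds $\eta_j$ with probability at least $2/3$ on every stream.

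*Proof.* Suppose one does. Draw a uniform configuration and, independently, uniform $a\in\mathbb Z_M$ and $i\le q^8$. For $j\in I$ put
$$w_j=z_{j,\,a\bmod M_j}(i).$$
Let $\hat w_j$ be the same symbol of $\hat z_j$. Let $\mathcal E$ be the event that
$$\sum_{j:\,\hat w_j=w_j}b_j\ \ge\ \frac12\sum_{j\in I}b_j.$$

*First experiment.* Run the mechanism on the stream of the configuration. For each $j$, the position $(a\bmod M_j,i)$ is uniform and independent of the configuration and the answers. When the answers are accurate, each $\hat w_j$ is therefore wrong with probability at most $1/4$. Markov's inequality gives
$$P(\mathcal E)\ge\tfrac23\cdot\tfrac12=\tfrac13 .$$

*Second experiment.* For every $j\in I$, set the chosen symbol of $z_j$ to zero, and subtract $A_{e,i}w_j$ from $y_{j,a}(e)$ for every $e$. This preserves (5). Run the mechanism on the stream of this *erased* configuration.

Given $(a,i)$, a configuration corresponds bijectively to a pair consisting of an erased configuration and a tuple $(w_j)\in\prod_j\Sigma_j$. So $(w_j)$ is uniform and independent of the guesses. A union bound over the set of correct guesses gives
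$$P'(\mathcal E)\le2^J2^{-gd/8}\le2^{-gd/16}.$$

*Comparison.* Erasure changes only the cells $(a,e)$ with $A_{e,i}=1$. There are at most 16 of them, and they are the same for every $j$. It also changes at most one symbol of each secret. The two streams thus differ in at most $16\cdot4g+4\sum_jb_j\le68g$ rows.

Under $\rho$-zCDP, apply Lemma 2.2(d) conditionally on the configuration, $a$ and $i$. Data processing then gives
$$68^2g^2\rho\ \ge\ P(\mathcal E)\ln\frac1{P'(\mathcal E)}-\ln2\ \ge\ \frac{gd\ln2}{96}.$$
This is false, because $d\ge\rho G/2\ge10^7\rho g/2$.

Under $(\alpha,\tau)$-privacy, Lemma 2.2(d) gives
$$\tfrac13\le e^{68g\alpha}2^{-g/16}+68g\,e^{68g\alpha}\tau\le2^{-g/32}+e^{136g\alpha}\tau/\alpha\le\tfrac18+\sqrt{\tau/\alpha}\le\tfrac14,$$
which is also false. □

*Proof of Theorem 5.1.* Fix a checkpoint $u$ and let $\lambda=\log(u/N)$. Then $\log C_0\le\lambda\le G$, and the window $[u,u^2/N]$ contains at most $\lambda+1$ checkpoints. Split them into $O(1)$ runs of at most $J=\lceil\lambda/10^9\rceil$ consecutive checkpoints.

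For large $C_0$ we have $J\le g/16$ and $\lambda\ge16J+71$. Every run therefore has
$$t_1\ge2^\lambda N\ge2^{16J+71}pg=128\,pg\,q^8 .$$

For one run, put $\kappa_j=N/(t_j\epsilon_{t_j}^2)$ and $\kappa=\sum_j\kappa_j$. It suffices to prove $\kappa=O(1)$. Choose
$$I=\{j:\kappa_j\ge\kappa/(2J)\},\qquad b_j=\lfloor g\kappa_j/\kappa\rfloor .$$
Then $\sum_{j\in I}\kappa_j\ge\kappa/2$. For $j\in I$ we have $g\kappa_j/\kappa\ge1$, so $b_j\ge g\kappa_j/(2\kappa)$. Hence (3) holds. Moreover,
$$\eta_j\ \ge\ \frac1{800}\sqrt{\frac{gp\,t_j\,\kappa}{\kappa_j}}\ =\ \frac{t_j\epsilon_{t_j}}{800}\sqrt{\frac{gp\,\kappa}{N}} .$$

Since $gp=\Omega(N)$, a value of $\kappa$ above a large constant makes $\eta_j\ge t_j\epsilon_{t_j}$ for all $j\in I$. The total number of queries is $|I|k'\le k$, so the mechanism would contradict Lemma 5.6. □

### 5.4 Consequences for $K$ Phases

**Corollary 5.7.** Assume the zCDP hypotheses of Theorem 5.1 with $T=Kn$.

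- (a) The optimal error on a fixed database of size $t\in[n,T]$ is $\Theta(\sqrt{N/t})$.
- (b) The least $\Pi$ for which one $\rho$-zCDP mechanism achieves error $\Pi\sqrt{N/t}$ at all sizes $t\in[n,T]$ is $\Theta(\sqrt{H_K})$.
- (c) Let $K\ge2$. Suppose phase $j$ runs a fresh static $\rho_j$-zCDP mechanism for $k$ queries on $D_{jn}$, with $\sum_j\rho_j\le\rho$. Then some phase $j>K/2$ has error $\Omega(\sqrt{N/n})$. Algorithm 2 achieves error $O(\sqrt{H_KN/(Kn)})$ in all these phases.

*Proof.* For (a), apply Theorems 4.1 and 5.1 with the single checkpoint $t$.

For (b), every checkpoint contributes $\Pi^{-2}$ to (1), and there are $\Theta(H_K)$ checkpoints. The window starting at $u=2^{\lceil\lfloor\log K\rfloor/2\rceil}n$ contains every later checkpoint, since $n\ge N$. It thus contains at least half of them. So the load is $\Theta(H_K/\Pi^2)$, and both theorems apply.

For (c), some $j>K/2$ has $\rho_j\le2\rho/K$. Apply Theorem 5.1 to this phase alone, with privacy parameter $2\rho/K$. The parameter $N$ becomes $NK/2$, and $jn\ge C_0NK/2$. The error is therefore $\Omega(\sqrt{NK/(jn)})=\Omega(\sqrt{N/n})$. The upper bound is (b). □

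Part (c) shows, for low-sensitivity queries, the kind of late-phase advantage for memory that Kim conjectured for predicate queries. It needs no assumption on the data.

## 6 Conclusion

We characterized the error profiles achievable for low-sensitivity queries on a growing database. The harmonic factor in the memory mechanism's privacy guarantee is unnecessary for fixed accuracy, and also for predicate queries at the static rate. For general queries at the static rate, a factor $\Theta(H_K)$ in $\rho$, or equivalently $\Theta(\sqrt{H_K})$ in the error, is necessary and sufficient.

Several questions remain. The lower bound assumes $G\ge\log T$ and polynomially many queries, and its queries depend on the order of the rows. We do not determine the price of growth without these conditions. For $(\alpha,\tau)$-privacy our bounds match only when $|X|$ is bounded and $\alpha$ is a small constant. Finally, like the memory mechanism, our mechanisms take exponential time.
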